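\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\qvec}{\mathbf{q}}
\newcommand{\onevec}{\mathbf{1}}

\title[TV distance for strongly Rayleigh measures]{TV beyond independence: slices, spanning trees and strongly Rayleigh measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

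\begin{document}

\begin{abstract}
We determine, up to universal constants, the total variation distance (TV) between a strongly Rayleigh measure and any reweighting of it by an external field. The formula involves only the field and the means and covariances of the two measures. It covers Bernoulli products conditioned on a Hamming slice and weighted spanning trees of an arbitrary graph, with no restriction on the parameters. On every slice, the TV distance turns out to be equivalent to the TV distance between the Bernoulli products with the same means. The key step is a two-sided bound, in terms of covariances, on the characteristic function of a strongly Rayleigh measure at every frequency. This bound also yields Khintchine and Littlewood--Offord inequalities for these measures.
\end{abstract}

\maketitle

\section{Introduction}

For a probability measure $P$ on $\{0,1\}^n$ and a vector $f\in\R^n$, consider the \emph{tilt} of $P$ by the field $f$,
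\begin{equation}\label{eq:tilt}
Q(x):=\frac{e^{f\cdot x}P(x)}{\sum_y e^{f\cdot y}P(y)},
\end{equation}
and the distance $\TV(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. Any two Bernoulli products $\Ber(\pvec)$, $\Ber(\qvec)$ with $\pvec,\qvec\in(0,1)^n$ are related in this way. They remain so when both are conditioned on the same event, such as having $k$ ones or being the edge set of a spanning tree.

Exact evaluation of TV is $\#\mathrm{P}$-hard already for products \cite{BGM23}. Approximation algorithms exist for products \cite{FGJW23} and for several dependent models \cite{BCFM26,LY26}. The analytic problem, posed by Kontorovich \cite{Kon25}, is to find a simple expression that matches TV up to universal constants. Avital, Kontorovich and Salafatinos \cite{AKS26} found one for $\pvec,\qvec\in[0,1/(2n)]^n$. They split $2\TV$ into the slice discrepancies
\[
\Delta_k(\pvec,\qvec):=\sum_{x:\,x_1+\dots+x_n=k}|\Ber(\pvec)(x)-\Ber(\qvec)(x)|
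\]
and proved that the singleton slice $\Delta_1$ controls all the others. Smirnov \cite{Smi26} then gave a formula for all Bernoulli products. Independently, Avital, Kontorovich, Vershynin and Zou \cite{AKVZ26} gave one for arbitrary products.

These results rely on independence, which is lost as soon as one looks inside a single slice. Here we solve the analytic problem for a class of dependent measures that contains both the products and their slices. Following Borcea, Br\"and\'en and Liggett \cite{BBL09}, a measure $\mu$ on $\{0,1\}^n$ is \emph{strongly Rayleigh} if
\[
g_\mu(z):=\E_\mu\prod_{i=1}^n z_i^{X_i}
\]
does not vanish when all $z_i$ have positive imaginary part. Further examples are weighted spanning trees, determinantal measures with Hermitian kernels, and the restrictions of the latter to slices.

\medskip\noindent\textbf{Main results.}
Add a coordinate $X_0:=n-\sum_{i=1}^nX_i$, with field $f_0:=0$, and put
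\[
c^\mu_{ij}:=-\Cov_\mu(X_i,X_j),\qquad 0\le i<j\le n.
\]
These numbers are nonnegative when $\mu$ is strongly Rayleigh. If $\mu$ lives on a slice, then $X_0$ is constant and the index $0$ can be ignored. For nonnegative weights $c=(c_e)$ and reals $x=(x_e)$ on a finite index set, let
\begin{equation}\label{eq:norm}
\norm{x}_c:=\min_{x=y+z}\Big\{\sum_e c_e|y_e|+\Big(\sum_e c_ez_e^2\Big)^{1/2}\Big\}.
\end{equation}
Finally, write $[u]_0^1:=\min\{1,\max\{0,u\}\}$. Our first theorem says that, given the field, the one- and two-point marginals determine TV up to constants.

\begin{theorem}[Pairs control TV]\label{thm:main}
Let $P$ be strongly Rayleigh, let $f\in\R^n$, and let $Q$ be the tilt \eqref{eq:tilt}. Put
\[
\delta_{ij}:=\min\{1,|f_i-f_j|\},\qquad
D:=\max_{a\in\R}\ \sum_{i=0}^n(\E_QX_i-\E_PX_i)\,[f_i-a]_0^1 .
\]
Then, with universal constants,
\[
\TV(P,Q)\ \asymp\ \min\big\{1,\ D+\norm{\delta}_{c^P}+\norm{\delta}_{c^Q}\big\}.
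\]
\end{theorem}

The maximum in $D$ is attained at one of the points $f_i$ or $f_i-1$. Each norm is found, up to constants, by solving one scalar equation (Lemma~\ref{lem:norm}).

For Bernoulli products, only the weights $c^P_{0i}=p_i(1-p_i)$ and $c^Q_{0i}=q_i(1-q_i)$ are nonzero, and we recover an equivalent of the formulas in \cite{Smi26,AKVZ26}. For spanning trees of a connected graph with positive edge weights $w$ and $w'$, the field is $f_e=\log(w'_e/w_e)$. The transfer current theorem \cite{BP93} gives
\[
\E_PX_e=w_e\,b_e^{\mathsf T}\mathcal L_w^+b_e,\qquad
c^P_{ee'}=w_ew_{e'}\,(b_e^{\mathsf T}\mathcal L_w^+b_{e'})^2,
\]
where $\mathcal L_w^+$ is the pseudoinverse of the weighted Laplacian and $b_e$ is the signed incidence vector of $e$. Theorem~\ref{thm:main} is then an electrical formula for TV, valid uniformly over all graphs and all weights.

The main tool is the following estimate, which holds on the entire torus.

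\begin{theorem}[Covariances control the characteristic function]\label{thm:char}
Let $\mu$ be strongly Rayleigh. For $|z_1|=\dots=|z_n|=1$ and $z_0:=1$, put $\En(z):=\sum_{i<j}c^\mu_{ij}|z_i-z_j|^2$. Then
\[
1-135\,\En(z)\ \le\ |g_\mu(z)|^2\ \le\ e^{-\En(z)}.
\]
\end{theorem}

Our last theorem returns to the slices of \cite{AKS26}. There the one-point marginals alone suffice, for every $k$ and all parameters.

\begin{theorem}[Singletons control every slice]\label{thm:slice}
Let $\pvec,\qvec\in(0,1)^n$ and $1\le k\le n-1$. Let $P,Q$ be $\Ber(\pvec),\Ber(\qvec)$ conditioned on the $k$-th slice, and let $\pi,\pi'\in(0,1)^n$ be the mean vectors of $P,Q$. Then
\[
\TV(P,Q)\ \asymp\ \TV(\Ber(\pi),\Ber(\pi')).
\]
Consequently, if $\Ber(\pvec)$ and $\Ber(\qvec)$ give this slice masses $a_k$ and $b_k$, then
\[
\Delta_k(\pvec,\qvec)\ \asymp\ |a_k-b_k|+\min\{a_k,b_k\}\,\TV(\Ber(\pi),\Ber(\pi')).
\]
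\end{theorem}

Some relation between $P$ and $Q$ is needed in Theorem~\ref{thm:main}. Take the determinantal measures on three points whose symmetric kernels have diagonal $\frac12$ and off-diagonal entries $\frac18,\frac18,\pm\frac18$. They are different, but their one- and two-point marginals agree. We do not know whether a covariance formula holds for the bases of an arbitrary matroid.

Earlier work on strongly Rayleigh measures includes concentration inequalities \cite{PP14} and central limit theorems for counts \cite{GLP17}. For determinantal measures with a projection kernel, Theorem~\ref{thm:char} is an elementary computation with singular values. In general there is no kernel. We obtain the upper bound from the Helton--Vinnikov theorem \cite{HV07,LPR05}. The lower bound combines Newman's covariance inequality \cite{New84} with the idea that the phase of a rigid particle system can be read off in either of two distant windows. A related idea appears in the work of Aizenman, Goldstein and Lebowitz \cite{AGL01}. Theorem~\ref{thm:slice} is a non-asymptotic relative of H\'ajek's comparison of rejective and Poisson sampling \cite{Haj64}. The Appendix derives a Littlewood--Offord inequality from Theorem~\ref{thm:char}.

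\section{Definitions and notation}\label{sec:setup}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal positive constants. We identify points of $\{0,1\}^n$ with subsets of $[n]=\{1,\dots,n\}$. For a complex random variable, $\Var W:=\E|W-\E W|^2$. For a field $f$, put $(\nabla f)_{ij}:=f_i-f_j$ and $\delta(f)_{ij}:=\min\{1,|f_i-f_j|\}$.

Tilting rescales the variables of $g_\mu$ by positive numbers, so it preserves the strong Rayleigh property. We use two further facts from \cite[Theorems 4.2 and 4.9]{BBL09}. Let $X$ have a strongly Rayleigh law.
\begin{enumerate}
\item[(F1)] Append $n$ coordinates to $X$, and set a uniformly random $n-\sum_{i=1}^nX_i$ of them to $1$. The resulting law on $\{0,1\}^{2n}$ is strongly Rayleigh.
\item[(F2)] $X$ is \emph{negatively associated}: $\Cov(F,G)\le0$ whenever $F$ and $G$ are increasing functions of disjoint sets of coordinates.
\end{enumerate}

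Call a measure \emph{homogeneous} if $\sum_{i=1}^nX_i$ is constant. In that case the rows of the covariance matrix sum to zero. Hence, for $u,u'\in\R^n$,
\begin{equation}\label{eq:dirichlet}
\Cov_\mu(u\cdot X,\,u'\cdot X)=\sum_{i<j}c^\mu_{ij}(u_i-u_j)(u_i'-u_j').
\end{equation}

The seminorm \eqref{eq:norm} is nondecreasing in each $|x_e|$. By convexity, it is unchanged if an index $e$ is split into copies that carry the same value $x_e$ and whose weights sum to $c_e$. Now apply (F1), giving the new coordinates $f_i=0$ and $z_i=1$. Their sum is $X_0$, so (F2) shows that all $c^\mu_{ij}$ are nonnegative. None of $\TV(P,Q)$, $D$, $\norm\delta_{c^P}$, $\norm\delta_{c^Q}$, $g_\mu(z)$ and $\En(z)$ changes. \emph{It therefore suffices to prove Theorems~\ref{thm:main} and~\ref{thm:char} for homogeneous measures.}

\begin{lemma}[Evaluating the norm]\label{lem:norm}
Let $\vartheta(u):=\min\{u,u^2\}$. Suppose $\norm x_c>0$, and let $t>0$ solve $\sum_ec_e\vartheta(|x_e|/t)=1$. Then
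\[
t/4\le\norm{x}_c\le 2t.
\]
If moreover $t\le1$ and all $|x_e|\le1$, then $\sum_ec_ex_e^2\le t$.
\end{lemma}

\begin{proof}
Put the entries with $|x_e|>t$ into $y$ and the rest into $z$. Both terms in \eqref{eq:norm} are then at most $t$. Conversely, apply $\vartheta(|y+z|)\le2|y|+4z^2$ to an optimal decomposition. With $m=\norm x_c$ this gives $\sum_ec_e\vartheta(|x_e|/(4m))\le\frac12+\frac14$, so $t\le4m$. The last claim follows from $x_e^2\le t\,\vartheta(|x_e|/t)$.
\end{proof}

\begin{definition}[Spread]
For $X,X'$ independent with law $\mu$, the \emph{spread} of $f$ under $\mu$ is
\[
\omega_\mu(f):=\E\min\{1,|f\cdot X-f\cdot X'|\}.
\]
\end{definition}

\section{Proof of Theorem \ref{thm:char}}\label{sec:char}

Let $\mu$ be homogeneous with $\sum_iX_i=r$. The case $r=0$ is trivial, so assume $r\ge1$. Abbreviate $g=g_\mu$, $c=c^\mu$ and $\En=\En(z)$.

\begin{lemma}[\cite{HV07,LPR05}]\label{lem:HV}
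Let $h(t,a,b)$ be a real homogeneous polynomial of degree $r$ with $h(1,0,0)=1$. Suppose that $h(\cdot,a,b)$ has only real roots for all real $a,b$. Then $h(t,a,b)=\det(tI+aA+bB)$ for some real symmetric $r\times r$ matrices $A,B$.
\end{lemma}

\begin{proof}[Proof of the upper bound]
Write $z=u+\ii v$ with $u,v\in\R^n$, and let $h(t,a,b):=g(t\onevec+au+bv)$. For real $a,b$, the polynomial $h(\cdot,a,b)$ has no root with $\operatorname{Im}t>0$. Its coefficients are real, so all its roots are real. Take $A,B$ from Lemma~\ref{lem:HV}. Then
\[
g(z)=h(0,1,\ii)=\det Z,\qquad Z:=A+\ii B.
\]
Compare the coefficients of $a$ and $a^2$ in $\E\prod_i(1+au_iX_i)=\det(I+aA)$:
\[
\E(u\cdot X)=\tr A,\qquad
\E\big[(u\cdot X)^2\big]-\sum_iu_i^2\,\E X_i=(\tr A)^2-\tr A^2 .
\]
Thus $\tr A^2=\sum_iu_i^2\,\E X_i-\Var(u\cdot X)$, and likewise for $B$ and $v$. Since $u_i^2+v_i^2=1$, identity \eqref{eq:dirichlet} gives
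\[
\tr Z^*Z=\tr A^2+\tr B^2=r-\En .
\]
If $s_1,\dots,s_r$ are the singular values of $Z$, then
\[
|g(z)|^2=\prod_ks_k^2\le\exp\Big(\sum_k(s_k^2-1)\Big)=e^{-\En}.\qedhere
\]
\end{proof}

For the lower bound we need a form of Newman's inequality \cite{New84}.

\begin{lemma}\label{lem:newman}
Let $F$ and $G$ be real functions of the coordinates in disjoint sets $S$ and $T$, respectively. Suppose that flipping one coordinate changes each function by at most $2$. Then $\Cov(F,G)\le4\sum_{i\in S,j\in T}c_{ij}$.
\end{lemma}

\begin{proof}
Let $K_S:=\sum_{i\in S}X_i$, and define $K_T$ similarly. The functions $2K_S\pm F$ and $2K_T\pm G$ are increasing. By (F2),
\[
\Cov(2K_S+F,\,2K_T+G)+\Cov(2K_S-F,\,2K_T-G)\le0 .
\]
The left side equals $8\Cov(K_S,K_T)+2\Cov(F,G)$.
\end{proof}

We must bound the variance of $\prod_iz_i^{X_i}$. This would follow from \eqref{eq:dirichlet} if the argument had a Lipschitz branch on the circle, which it does not. We instead move the winding of the argument into one arc, and separately into the opposite arc. The two resulting phases nearly agree, and they are also nearly uncorrelated. Both must therefore be nearly constant.

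\begin{proof}[Proof of the lower bound]
Write $z_i=e^{\ii\theta_i}$ with $\theta_i\in[0,2\pi)$. Define $\chi:\R\to\R$ by $\chi(\theta)=\min\{4\theta,2\pi\}$ on $[0,2\pi]$ and $\chi(\theta+2\pi)=\chi(\theta)+2\pi$. Put $\tilde\chi(\theta):=\chi(\theta-\pi)$ and
\[
W:=e^{\ii\sum_i\theta_iX_i},\qquad
U:=e^{\ii\sum_i\chi(\theta_i)X_i},\qquad
\tilde U:=e^{\ii\sum_i\tilde\chi(\theta_i)X_i}.
\]
Note that $\Var W=1-|g(z)|^2$.

If a real function $\varphi$ is $2\pi$-periodic and $\Lambda$-Lipschitz, then $|\varphi(\theta_i)-\varphi(\theta_j)|\le\frac\pi2\Lambda|z_i-z_j|$. By \eqref{eq:dirichlet}, the sum $R=\sum_i\varphi(\theta_i)X_i$ then satisfies
\[
\E|e^{\ii R}-e^{\ii\E R}|^2\le\Var R\le(\pi\Lambda/2)^2\,\En .
\]
Apply this to $\varphi=\chi-\tilde\chi$ with $\Lambda=4$, and to $\varphi(\theta)=\theta-\chi(\theta)$ with $\Lambda=3$. We obtain constants $\zeta,\xi$ of modulus $1$ such that
\begin{equation}\label{eq:close}
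\E|U-\zeta\tilde U|^2\le4\pi^2\En,\qquad
\E|W-\xi U|^2\le\tfrac94\pi^2\En .
\end{equation}

The variable $U$ depends only on the coordinates in $S=\{i:0<\theta_i<\pi/2\}$. Likewise $\tilde U$ depends only on those in $T=\{j:\pi<\theta_j<3\pi/2\}$. For $i\in S$ and $j\in T$ we have $|z_i-z_j|^2\ge2$, so $\sum_{i\in S,j\in T}c_{ij}\le\En/2$. Lemma~\ref{lem:newman} and \eqref{eq:close} now give
\begin{align*}
\Var U+\Var\tilde U
&=\Var(U-\zeta\tilde U)+2\Cov\big(\operatorname{Re}U,\operatorname{Re}(\zeta\tilde U)\big)
+2\Cov\big(\operatorname{Im}U,\operatorname{Im}(\zeta\tilde U)\big)\\
&\le(4\pi^2+8)\,\En .
\end{align*}
By \eqref{eq:close} and the triangle inequality in $L^2$,
\[
\Var W\le\Big(\sqrt{4\pi^2+8}+\tfrac32\pi\Big)^2\En\le135\,\En .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We first evaluate the spread. The second claim below is a Khintchine inequality, which is classical for independent coordinates \cite{JS89,Lat97}.

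\begin{theorem}[Spread of a linear statistic]\label{thm:spread}
For every strongly Rayleigh $\mu$ and every $f\in\R^n$,
\[
\omega_\mu(f)\asymp\min\{1,\norm{\delta(f)}_{c^\mu}\},\qquad
\E_\mu|f\cdot X-\E_\mu(f\cdot X)|\asymp\norm{\nabla f}_{c^\mu}.
\]
\end{theorem}

\begin{proof}
Write $c=c^\mu$, $x=\nabla f$ and $\delta=\delta(f)$, indexed by pairs $e$. Let $\kappa$ be the Cauchy law, with density $1/(\pi(1+s^2))$. Then
\begin{equation}\label{eq:cauchy}
\int(1-\cos sy)\,\kappa(ds)=1-e^{-|y|}\asymp\min\{1,|y|\}.
\end{equation}
For a set $F$ of pairs, put $\En_F(s):=2\sum_{e\in F}c_e(1-\cos sx_e)$. Write $\En(s)$ for the sum over all pairs. By \eqref{eq:cauchy} and Theorem~\ref{thm:char},
\[
\omega_\mu(f)\asymp\int\big(1-|\E e^{\ii sf\cdot X}|^2\big)\,\kappa(ds)
\asymp J:=\int\min\{1,\En(s)\}\,\kappa(ds).
\]
If $\norm\delta_c=0$, then $J=0$. Otherwise let $t$ be given by Lemma~\ref{lem:norm} for $\delta$, and let $\rho:=\min\{t,1\}$. We must show $J\asymp\rho$. Put
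\[
F:=\{e:|x_e|>\rho\},\qquad\alpha:=\sum_{e\in F}c_e\delta_e,\qquad\sigma^2:=\sum_{e\notin F}c_ex_e^2 .
\]
Then $\alpha/\rho+\sigma^2/\rho^2=\sum_ec_e\vartheta(\delta_e/\rho)\ge1$, with equality if $t\le1$. Also $\int\En_F\,d\kappa\asymp\alpha$ by \eqref{eq:cauchy}.

If $t>1$, then $J\le1=\rho$. If $t\le1$, then
\[
J\le\int\En_F\,d\kappa+\int\min\{1,\sigma^2s^2\}\,\kappa(ds)\lesssim\alpha+\sigma\le2\rho .
\]

For the reverse inequality, suppose first that $\sigma^2\ge\rho^2/2$. Since $2(1-\cos u)\ge u^2/2$ for $|u|\le2$, we have $\En(s)\ge1/4$ on $[1/\rho,2/\rho]$. This interval has $\kappa$-measure at least $\rho/(5\pi)$, so $J\gtrsim\rho$. In the remaining case $\alpha\ge\rho/2$. Put $\lambda:=\rho/(2\alpha)\le1$. Since $\delta_e\ge\rho$ on $F$, we have $\lambda\En_F\le4\lambda\alpha/\rho=2$. Thus $\min\{1,\En\}\ge\lambda\En_F/2$, and $J\gtrsim\lambda\alpha=\rho/2$.

This proves the first claim. Apply it to $\varepsilon f$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. The result is $\E|f\cdot X-f\cdot X'|\asymp\norm{\nabla f}_c$. The left side is within a factor $2$ of $\E|f\cdot X-\E(f\cdot X)|$.
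\end{proof}

The next lemma holds for every $P$. Comparing $P\otimes Q$ with $Q\otimes P$ is a device also used in \cite{Smi26}.

\begin{lemma}[TV versus spread]\label{lem:overlap}
Let $Q$ be the tilt of $P$ by $f$, and let $\tau:=\TV(P,Q)$. Then
\[
\tau(1-\tau)\ \le\ \omega_P(f)+\omega_Q(f)\ \le\ 16\,\tau .
\]
\end{lemma}

\begin{proof}
On the common support, $Y:=\log(Q/P)$ equals $f\cdot x$ up to an additive constant. Let $d(y,y'):=\min\{1,|y-y'|\}$, which is a metric. We have $d(y,0)\le2|e^y-1|$ and $\E_P|e^Y-1|=2\tau$. Hence $\omega_P(f)\le2\,\E_P\,d(Y,0)\le8\tau$. By symmetry the same bound holds for $Q$.

For the left inequality, note that $\tau<1$. Take independent $X\sim P$, $X'\sim Q$ and $X''\sim\min\{P,Q\}/(1-\tau)$. Then
\[
\tau\le\TV(P\otimes Q,Q\otimes P)=\E\big(1-e^{Y(X)-Y(X')}\big)_+\le\E\,d(Y(X),Y(X')).
\]
The law of $X''$ is bounded by both $P/(1-\tau)$ and $Q/(1-\tau)$. The last expectation is therefore at most
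\[
\E\,d(Y(X),Y(X''))+\E\,d(Y(X''),Y(X'))\le\frac{\omega_P(f)+\omega_Q(f)}{1-\tau}.\qedhere
\]
\end{proof}

From now on, $P$ is homogeneous and strongly Rayleigh, $Q$ is its tilt by $f$, and
\[
\tau:=\TV(P,Q),\qquad N:=\norm\delta_{c^P}+\norm\delta_{c^Q}.
\]
Theorem~\ref{thm:spread} and Lemma~\ref{lem:overlap} give
\begin{equation}\label{eq:local}
\tau(1-\tau)\lesssim\min\{1,N\}\lesssim\tau .
\end{equation}
This leaves open the possibility that $N$ is small while $\tau$ is close to $1$. The term $D$ detects this case. To see why, we switch on the field one level at a time.

\begin{lemma}[Distant pairs]\label{lem:far}
If $\tau>1/2$, then $D+N\gtrsim1$.
\end{lemma}

\begin{proof}
For $a\in\R$, let $\mu_a$ be the tilt of $P$ by the field $(\min\{f_i,a\})_i$. By homogeneity $\mu_a=P$ for $a\le\min_i f_i$, while $\mu_a=Q$ for $a\ge\max_i f_i$. Put
\[
K_b:=\sum_{i:\,f_i>b}X_i,\qquad\Gamma(b):=\E_QK_b-\E_PK_b .
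\]
Then $D=\max_a\int_a^{a+1}\Gamma(b)\,db$. For $a\le a'$, the density of $\mu_{a'}$ with respect to $\mu_a$ is proportional to $\exp\int_a^{a'}K_b\,db$.

\emph{Step 1: the path $\mu_a$ moves slowly.}
Outside finitely many values of $a$, we have $\frac{d}{da}\E_{\mu_a}K_b=\Cov_{\mu_a}(K_a,K_b)$. This is nonnegative by \eqref{eq:dirichlet}. Therefore
\begin{equation}\label{eq:monotone}
0\le\E_{\mu_{a'}}K_b-\E_{\mu_a}K_b\le\Gamma(b)\qquad(a\le a').
\end{equation}
The two KL divergences between $\mu_a$ and $\mu_{a'}$ add up to $\int_a^{a'}(\E_{\mu_{a'}}K_b-\E_{\mu_a}K_b)\,db$. This is at most $2D$ when $a'-a\le2$. By Pinsker's inequality,
\begin{equation}\label{eq:slow}
\TV(\mu_a,\mu_{a'})\le\sqrt D\qquad(|a-a'|\le2).
\end{equation}

\emph{Step 2: below level $a$, the measure $\mu_a$ resembles $Q$.}
Let $S:=\{i:f_i\le a\}$. The density of $Q$ with respect to $\mu_a$ is an increasing function of the coordinates outside $S$. By (F2) for $\mu_a$, we have $\E_QF\le\E_{\mu_a}F$ for every increasing function $F$ of the coordinates in $S$. By Strassen's theorem, the two marginals on $S$ have a coupling in which the $Q$-sample is a subset of the $\mu_a$-sample. The samples then differ only if their sizes differ. Homogeneity and \eqref{eq:monotone} give
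\begin{equation}\label{eq:marginal}
\TV(\mu_a|_S,\,Q|_S)\le\E_QK_a-\E_{\mu_a}K_a\le\Gamma(a).
\end{equation}

\emph{Step 3: intermediate distances are costly.}
Put $h_i:=\min\{f_i,a\}-a$. This field vanishes outside $S$ and satisfies $\delta(h)\le\delta(f)$. By homogeneity, $\mu_a$ is the tilt of $P$ by $h$. Let $\tau_a:=\TV(P,\mu_a)$. Lemma~\ref{lem:overlap}, inequality \eqref{eq:marginal} and Theorem~\ref{thm:spread} yield
\begin{equation}\label{eq:gap}
\begin{aligned}
\tau_a(1-\tau_a)&\le\omega_P(h)+\omega_{\mu_a}(h)\\
&\le\omega_P(h)+\omega_Q(h)+2\Gamma(a)\lesssim N+\Gamma(a).
\end{aligned}
\end{equation}

To conclude, we may assume $D\le1/16$. For each integer $l$, choose $a_l\in[l,l+1]$ with $\Gamma(a_l)\le D$. The sequence $\tau_{a_l}$ starts at $0$ and ends at $\tau>1/2$. By \eqref{eq:slow}, its steps have size at most $1/4$. So some $\tau_{a_l}$ lies in $[1/4,1/2]$, and \eqref{eq:gap} gives $N+D\gtrsim1$.
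\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Note that $D\ge0$, since the sum defining it vanishes for large $a$. The bound $\tau\lesssim\min\{1,D+N\}$ follows from \eqref{eq:local} when $\tau\le1/2$, and from Lemma~\ref{lem:far} otherwise.

For the reverse bound, we may assume that $\tau$ is below a small universal constant. Then \eqref{eq:local} gives $N\lesssim\tau$ and $N\le1/4$. It remains to show $D\lesssim\tau$. Fix $a$, and let
\[
Y:=\sum_i[f_i-a]_0^1X_i,\qquad m:=\E_QY-\E_PY .
\]
By \eqref{eq:dirichlet} and Lemma~\ref{lem:norm},
\[
\Var_PY+\Var_QY\le\sum_{i<j}(c^P_{ij}+c^Q_{ij})\,\delta_{ij}^2\le4N .
\]
Let $y_0$ be the average of the two means, so that $m=\sum_x(Q(x)-P(x))(Y(x)-y_0)$. By Cauchy--Schwarz and $|Q-P|\le P+Q$,
\[
m^2\le2\tau\big(\E_P(Y-y_0)^2+\E_Q(Y-y_0)^2\big)\le2\tau\big(4N+m^2/2\big).
\]
Thus $m^2\lesssim\tau N\lesssim\tau^2$. Maximizing over $a$ gives $D\lesssim\tau$.
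\end{proof}

\section{Proof of Theorem \ref{thm:slice}}\label{sec:slice}

Fix $1\le k\le n-1$ and weights $w\in(0,\infty)^n$. Let $\mu(S)$ be proportional to $\prod_{i\in S}w_i$ on the sets of size $k$. The choice $w_i=p_i/(1-p_i)$ gives $P$. The measure $\mu$ is strongly Rayleigh \cite{BBL09}. Write
\[
\pi_i:=\E X_i,\qquad v_i:=\pi_i(1-\pi_i)=\sum_{j\ne i}c_{ij},\qquad
v(S):=\sum_{i\in S}v_i,\qquad V:=v([n]),
\]
where $c_{ij}=c_{ji}=c^\mu_{ij}$. We first show that the weights $c_{ij}$ are well spread out.

\begin{lemma}[Covariances on a slice]\label{lem:cov}
There are sets $I,O$ with $I\cup O=[n]$ and $v(I),v(O)\ge V/3$, such that
\[
c_{ij}\ge\frac{v_iv_j}{22V}\qquad\text{for all distinct }i\in I,\ j\in O .
\]
\end{lemma}

\begin{proof}
Let $X,X'$ be independent with law $\mu$, and let $U:=X\triangle X'$. Given $U$ and $X\cap X'$, the set $X\setminus X'$ is a uniformly random half of $U$. Hence
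\begin{equation}\label{eq:twocopy}
c_{ij}=-\tfrac12\E(X_i-X_i')(X_j-X_j')=\frac12\,\E\,\frac{1_{\{i,j\in U\}}}{|U|-1}.
\end{equation}

Suppose $V\ge1/4$, and take $I=O=[n]$. Consider the event that one copy contains $i$ but not $j$, while the other contains $j$ but not $i$. By negative correlation, it has probability at least $2v_iv_j$. Given this event, the remaining coordinates of the two copies are independent. Each copy has there the law of $\mu$ conditioned on $X_i=1$ and $X_j=0$. Conditioning on one coordinate moves all other means in the same direction, by a total of at most $1$. The variances of the remaining coordinates therefore sum to at most $V+2$. So the conditional mean of $|U|-1$ is at most $2V+5\le22V$. Jensen's inequality in \eqref{eq:twocopy} proves the claim.

Suppose now $V<1/4$. Take $I:=\{i:\pi_i\ge1/2\}$ and $O:=[n]\setminus I$. Then $\E|X\triangle I|\le2V<1/2$, so $\mu(I)>1/2$ and $|I|=k$. Put
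\[
m:=\sum_{i\in I}(1-\pi_i)=\sum_{j\in O}\pi_j,\qquad
\alpha:=\sum_{j\in O}w_j,\qquad\beta:=\sum_{i\in I}\frac1{w_i}.
\]
Both $v(I)$ and $v(O)$ lie in $[m/2,m]$, so each is at least $V/3$. Counting the sets one exchange away from $I$ gives $V\ge m\ge\alpha\beta\mu(I)\ge\alpha\beta/2$.

Let $i\in I$ and $j\in O$. A $k$-set that misses $i$ contains an element of $O$. Exchanging that element for $i$ shows that $1-\pi_i\le\alpha/w_i$. Similarly $\pi_j\le\beta w_j$. Thus $v_iv_j/V\le2w_j/w_i$. On the other hand, \eqref{eq:twocopy} gives
\[
c_{ij}\ge\tfrac12\PP[U=\{i,j\}]\ge\mu(I)^2\,\frac{w_j}{w_i}\ge\frac{w_j}{4w_i}.\qedhere
\]
\end{proof}

Define
\[
(Lf)_i:=\frac{\Cov(X_i,f\cdot X)}{v_i}=\frac1{v_i}\sum_{j\ne i}c_{ij}(f_i-f_j).
\]

\begin{lemma}[Infinitesimal comparison]\label{lem:speed}
For every $f\in\R^n$,
\[
\E_\mu|f\cdot X-\E_\mu(f\cdot X)|\asymp\norm{Lf}_v .
\]
\end{lemma}

\begin{proof}
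We first claim that
\begin{equation}\label{eq:osc}
\max_if_i-\min_if_i\lesssim\max_i|(Lf)_i| .
\end{equation}
By scaling and shifting, it suffices to show that $M:=\max_if_i\lesssim1$ whenever $\min_if_i=0$ and all $|(Lf)_i|\le1$. Let $f_I,f_O$ be the $v$-weighted averages of $f$ over the sets in Lemma~\ref{lem:cov}. If the maximum is attained at $i\in I$, then
\[
1\ge(Lf)_i\ge\frac1{22V}\sum_{j\in O}v_j(M-f_j)\ge\frac{M-f_O}{66}.
\]
If it is attained in $O$, the same holds with $f_I$. Thus $\max\{f_I,f_O\}\ge M-66$. The same argument at the minimum gives $\min\{f_I,f_O\}\le66$. Next, Lemma~\ref{lem:cov} and Jensen's inequality give
\[
V(f_I-f_O)^2\lesssim\sum_{i<j}c_{ij}(f_i-f_j)^2=\sum_iv_if_i(Lf)_i\le VM .
\]
So $M-132\lesssim\sqrt M$, which proves \eqref{eq:osc}.

Let $\Pi$ subtract the $v$-weighted mean. The operator $L$ is self-adjoint on $L^2(v)$, and by \eqref{eq:osc} its kernel consists of the constants. Hence $L^{-1}\Pi$, with values in the mean-zero vectors, is well defined and self-adjoint. By \eqref{eq:osc}, its norm on $L^\infty$ is at most a universal constant. The same then holds on $L^1(v)$ by duality, and on $L^2(v)$ by interpolation. Consequently $\norm{\Pi f}_v\lesssim\norm{Lf}_v$.

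Since $\sum_jc_{ij}=v_i$, the map $f\mapsto\nabla f$ has norm at most $2$ from $L^s(v)$ to $L^s(c)$, for $s=1,2$. The same bound holds in the opposite direction for the map sending an antisymmetric array $x$ to $(\sum_jc_{ij}x_{ij}/v_i)_i$. Therefore
\[
\norm{Lf}_v\lesssim\norm{\nabla f}_c\lesssim\norm{\Pi f}_v\lesssim\norm{Lf}_v ,
\]
and Theorem~\ref{thm:spread} completes the proof.
\end{proof}

We measure speeds and lengths of paths of measures in $\ell_1$.

\begin{lemma}[Short paths]\label{lem:path}
If $\nu_0,\nu_1$ have the same finite support and $\tau:=\TV(\nu_0,\nu_1)\le1/2$, then the path of probability measures $\nu_t\propto\nu_0^{1-t}\nu_1^t$, $0\le t\le1$, has length at most $8\tau$.
\end{lemma}

\begin{proof}
Each coordinate of $\nu_0^{1-t}\nu_1^t$ is monotone in $t$, so the unnormalized path has length $2\tau$. Its total mass is always at least $1-\tau\ge1/2$. Normalization therefore multiplies the speed by at most $4$.
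\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slice}]
For a positive vector $v$, define the norm
\[
G_v(x):=\norm{(x_i/v_i)_i}_v=\min_{x=y+z}\Big\{\sum_i|y_i|+\Big(\sum_i\frac{z_i^2}{v_i}\Big)^{1/2}\Big\}.
\]
It is nonincreasing in $v$. Let $\log w$ move with velocity $f$. Then $\mu$ has speed $\E|f\cdot X-\E(f\cdot X)|$, and its means have velocity $\dot\pi_i=v_i(Lf)_i$. By Lemma~\ref{lem:speed}, the speed of $\mu$ is $\asymp G_v(\dot\pi)$. Along any smooth path of products $\Ber(\pi)$, the log-odds have velocity $\dot\pi_i/v_i$. Theorem~\ref{thm:spread}, with $c_{0i}=v_i$, shows that the speed is again $\asymp G_v(\dot\pi)$.

Suppose $\TV(P,Q)\le1/2$. Join $P$ to $Q$ by the path of Lemma~\ref{lem:path}, and follow the products with the same means. Comparing lengths gives $\TV(\Ber(\pi),\Ber(\pi'))\lesssim\TV(P,Q)$. This inequality is trivial when $\TV(P,Q)>1/2$.

For the converse, we may assume $\tau':=\TV(\Ber(\pi),\Ber(\pi'))\le1/4$. Let $v,v'$ be the variance vectors at the endpoints. Join the two products by the path of Lemma~\ref{lem:path}. Along it, the $i$-th mean stays between $\pi_i$ and $\pi_i'$. These differ by at most $1/4$, so the $i$-th variance is always at most $v_i+v_i'$. Integrating the speed gives
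\[
G_{v+v'}(\pi'-\pi)\lesssim\tau'.
\]
The map from $\log w$, modulo constants, to the mean of $\mu$ is a diffeomorphism onto $\{x\in(0,1)^n:\sum_ix_i=k\}$. This is the usual mean parametrization of an exponential family; see also \cite{CDL94}. Hence $(1-t)\pi+t\pi'$ is the mean of a smooth path of slice measures from $P$ to $Q$. By concavity, its variance vector is at least $\min\{t,1-t\}(v+v')$. Therefore
\[
\TV(P,Q)\lesssim G_{v+v'}(\pi'-\pi)\int_0^1\frac{dt}{\sqrt{\min\{t,1-t\}}}\lesssim\tau'.
\]

Finally, $\Delta_k=\sum_x|a_kP(x)-b_kQ(x)|$ is at least $|a_k-b_k|$. It also differs from $2\min\{a_k,b_k\}\TV(P,Q)$ by at most $|a_k-b_k|$. These two facts give the formula for $\Delta_k$.
\end{proof}

\appendix

\section{A Littlewood--Offord inequality}

For independent coordinates, the following bound is the Kolmogorov--Rogozin inequality. Theorem~\ref{thm:char} lets Esseen's Fourier proof \cite{Ess66} go through for every strongly Rayleigh measure.

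\begin{theorem}\label{thm:LO}
Let $\mu$ be strongly Rayleigh, let $f\in\R^n$, and suppose that $W:=\sum_{i<j}c^\mu_{ij}\min\{1,|f_i-f_j|^2\}$ is positive. Then
\[
\sup_{y\in\R}\ \PP_\mu\big[\,|f\cdot X-y|\le1\,\big]\lesssim W^{-1/2}.
\]
\end{theorem}

\noindent
Remark: label the edges of a connected graph by distinct integers. Then $W=\frac12\sum_e\Var X_e$, so the total label of a random spanning tree takes any given value with probability $\lesssim(\sum_e\Var X_e)^{-1/2}$.

\begin{proof}
Use the notation from the proof of Theorem~\ref{thm:spread}, and discard the pairs with $x_e=0$. By Esseen's inequality, the supremum is $\lesssim\int_{-1}^1|\E e^{\ii sf\cdot X}|\,ds$. The numbers $\lambda_e:=c_e\delta_e^2/W$ sum to $1$. Theorem~\ref{thm:char} and Jensen's inequality give
\[
|\E e^{\ii sf\cdot X}|\le\exp\Big(-\sum_ec_e(1-\cos sx_e)\Big)
\le\sum_e\lambda_e\exp\Big(-W\,\frac{1-\cos sx_e}{\delta_e^2}\Big).
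\]
It suffices to show that each exponential on the right has integral $\lesssim W^{-1/2}$ over $[-1,1]$. If $|x_e|\le1$, the exponential is at most $e^{-Ws^2/3}$. If $|x_e|>1$, substitute $u=sx_e$ and use periodicity. The integral is then
\[
\lesssim\int_{-\pi}^{\pi}e^{-W(1-\cos u)}\,du\lesssim W^{-1/2}.\qedhere
\]
\end{proof}

\end{document}
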